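# Deterministic Search for a Saddle Point of a C² Function Takes ε^(−n/2+O(1)) Queries in Fixed Dimension n

Claude

*Autonomous unpublished manuscript*

## Abstract

Werner described the fixed points of loopy belief propagation as saddles of a single function and asked whether a saddle is easier to find than a common zero of unrelated functions. We answer this for deterministic query algorithms on a cube of fixed dimension $n$, with boundary signs that force a zero and with accuracy $\varepsilon\to0$. Let the function have bounded derivatives up to order $s\ge2$, and let at least two variables have each boundary sign. We prove that $\varepsilon^{-(n-268)/s}$ queries are necessary for $n>268$, while $O(\varepsilon^{-n/s})$ are sufficient. Unrelated functions as smooth as the gradient need $\Omega(\varepsilon^{-(n-1)/(s-1)})$ queries. For $s=2$, being a gradient therefore saves a square root and, up to an absolute constant in the exponent, nothing more. A lower bound of the same form holds for polynomials whose Hessian is indefinite everywhere.

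## 1 Introduction

Werner [14, 15] showed that loopy belief propagation (BP) searches for a zero gradient of a function of reparameterizations, and that these points are saddles. To discuss what this is worth, he distinguished three versions of the system $g_1=\dots=g_n=0$ [14, §6]. In case 1 the functions $g_i$ are unrelated. In case 2a they are the partial derivatives of a function whose zero gradient points are saddles. In case 2b they are the partial derivatives of a function that can be minimized. He left open whether case 2a is easier than case 1.

The two outer cases are well understood when the functions are accessed by queries. For Lipschitz $g$, case 1 is Brouwer's problem and costs $\Theta(\varepsilon^{-(n-1)})$ queries [10, 4, 5]. Case 2b costs $O(\varepsilon^{-2})$ queries in every fixed dimension, and less in small dimensions [13, 3, 11].

Saddles have been studied under the name of min-max optimization. Daskalakis, Skoulakis and Zampetakis [7] proved hardness under coupled constraints. For a box, Bernasconi and Castiglioni [1] proved PPAD-hardness, and Bernasconi et al. [2] proved that $2^{n^{\Omega(1)}}$ queries are needed when $n$ grows and $\varepsilon=1/\mathrm{poly}(n)$. Kalavasis et al. [12] gave a deterministic bound $\Omega(\varepsilon^{-1/2})$ in the plane. These results do not determine how the exponent of $1/\varepsilon$ depends on $n$, which is what the comparison with case 1 requires.

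Our contribution is a lower bound that determines this exponent up to an absolute additive constant. The table shows the deterministic query complexity for fixed $n$, when $g$ has bounded derivatives up to order $s-1$ and satisfies the boundary condition (1) below.

| Problem | Lower bound | Upper bound |
|---|---|---|
| unrelated functions | $\Omega(\varepsilon^{-(n-1)/(s-1)})$ | $O(\varepsilon^{-n/(s-1)})$ |
| gradient, at least two variables of each sign, $n>268$ | $\varepsilon^{-(n-268)/s}$ (Theorem 3) | $O(\varepsilon^{-n/s})$ (Theorem 2) |
| gradient, all signs positive | | $O(\varepsilon^{-2})$ |

Thus, in a saddle problem of large dimension, being a gradient is worth one additional derivative. Theorem 4 extends the lower bound to case 2a in its literal form, with analytic functions that have only saddles.

The difficulty is to use almost all of the $\varepsilon^{-n/s}$ regions into which the upper bound divides the cube. We first encode a planar Brouwer problem in a function of seven variables with very fine detail. We then stretch its domain until the detail is coarse, and fold the result into the cube. The stretched domain is far too large to fit, so an adversary builds only the part that the algorithm approaches. The main step shows that the algorithm cannot block this growth.

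In §2 we fix the model and review cases 1 and 2b. In §3 we prove the upper bound, which we include to show that the lower bound is nearly sharp. In §4 we construct the function of seven variables, and in §5 the adversary's rule. They are combined in §6, and §7 discusses the limits of the result.

## 2 Search for a common zero

### 2.1 Query model

Fix $n$, an integer $s\ge2$, and signs $\sigma_1,\dots,\sigma_n\in\{-1,1\}$. Let $k$ be the number of negative signs. We write $\|\cdot\|$ for the maximum norm, $|\cdot|$ for the Euclidean norm, and $t_+=\max(t,0)$. Constants, denoted $C$ or hidden in $O(\cdot)$, may depend on $n$ and $s$.

**Definition 1.** A $C^{s-1}$ map $g\colon[-1,1]^n\to\mathbb R^n$ is *admissible* if the partial derivatives of orders $0,\dots,s-1$ of its components are bounded by 1 in absolute value, and

$$\sigma_ix_i\,g_i(x)\ge0\quad\text{whenever }|x_i|=1. \tag{1}$$

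A function $f$ is admissible if $g=\nabla f$ is.

By the Poincaré–Miranda theorem, a continuous map satisfying (1) has a zero. The task is to find an *$\varepsilon$-zero*, a point with $\|g(x)\|\le\varepsilon$. A query at $x$ returns all the derivatives in Definition 1, and also $f(x)$ if $g=\nabla f$. Computation between queries is free.

For admissible $f$, the task is a min-max problem in which the variables with negative sign are maximized. Indeed, (1) and the bound on second derivatives give

$$-(1-x_i)\le\sigma_i\partial_if(x)\le1+x_i. \tag{2}$$

So the descent–ascent step $x_i\mapsto x_i-\sigma_i\partial_if(x)$ stays in the cube, and its $\varepsilon$-approximate fixed points are the $\varepsilon$-zeros. Our lower bound therefore applies to min-max optimization on a box.

We fix two $C^\infty$ functions with values in $[0,1]$. The step $\beta$ is non-decreasing, equals 0 on $(-\infty,0]$ and equals 1 on $[1,\infty)$. The bump $\varphi$ is supported in $[-5/8,5/8]$ and satisfies $\sum_{j\in\mathbb Z}\varphi(t-j)=1$.

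### 2.2 Unrelated functions

A *Brouwer labeling* $\ell$ assigns to each point of $\{1,\dots,R\}^d$ either zero or a signed unit coordinate vector, subject to two conditions. The point $j+\ell(j)$ must lie in the grid, and points with $\|j-j'\|\le1$ must not have opposite non-zero labels. Such a labeling always has a zero.

**Theorem 1** (Chen and Teng [5, Theorem 2.2]; for deterministic algorithms see [10, 4])**.** *For fixed $d\ge2$, finding a zero of a Brouwer labeling requires $\Omega(R^{d-1})$ label queries.*

Extend $\ell$ to $\mathbb Z^d$ by taking the label of the nearest grid point, and let

$$\bar g(z)=-\sum_{j\in\mathbb Z^d}\ell(j)\prod_{i=1}^d\varphi\Big(2Rz_i+\frac{R+1}2-j_i\Big). \tag{3}$$

Near any point, $\bar g$ depends on at most $2^d$ labels. If none of them is zero, they cannot cancel and so $\|\bar g(z)\|\ge1/d$. The derivatives of order $j$ are $O(R^j)$, and $z_i\bar g_i(z)\ge0$ for $|z_i|\ge1/4$.

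For $d=n$, the map with components $\sigma_i\bar g_i/(CR^{s-1})$ is admissible. Hence case 1 needs $\Omega(\varepsilon^{-(n-1)/(s-1)})$ queries. Conversely, Taylor polynomials at $O(\varepsilon^{-n/(s-1)})$ grid points approximate $g$ within $\varepsilon/2$, which is enough to locate an $\varepsilon$-zero.

### 2.3 Minima

If $k=0$, the step $x\mapsto x-\nabla f(x)/n$ stays in the cube by (2). It lowers $f$ by at least $|\nabla f(x)|^2/(2n)$. So $O(\varepsilon^{-2})$ queries suffice.

## 3 Upper bound for gradients

Sampling values at spacing about $\sqrt\varepsilon$ is familiar from minimization [13, 3, 11]. We combine it with a finite-scale version of the gluing of local deformations in [6].

**Theorem 2.** *For any signs, an $\varepsilon$-zero of the gradient of an admissible function can be found deterministically with $O(\varepsilon^{-n/s})$ queries.*

*Proof.* Extend $f$ to $\mathbb R^n$ as $f(\operatorname{pr}x)+\sum_i\sigma_i(|x_i|-1)_+$, where pr is the projection onto the cube. Let $Q(c,\rho)=\{x:\|x-c\|\le\rho\}$. Call this cube *$(\eta,\delta)$-sloped* if there is a continuous map $H\colon Q(c,\rho)\times[0,\rho]\to\mathbb R^n$ with

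$$\|H(x,t)-x\|\le t,\qquad f(H(x,t))\le f(x)-\eta t+\delta.$$

We need three facts.

*(a) If $\delta<\eta$, then $Q(0,3)$ is not $(\eta,\delta)$-sloped.* Let the map $G$ clip the coordinates with $\sigma_i=1$ to $[-1,1]$, and move every other coordinate away from zero by $(|x_i|-1)_+$. It does not increase $f$. If $H$ existed, the map $x-G(H(x,1))$ would satisfy the sign conditions of (1) on the faces of $Q(0,3)$. At a zero of this map we would have $f(x)\le f(x)-\eta+\delta$.

*(b) Let $\rho'\le\rho$, and let $Q(c',\rho')$ be $(\eta,\delta)$-sloped for all $c'\in\frac{\rho'}2\mathbb Z^n\cap Q(c,3\rho)$. Then $Q(c,\rho)$ is $(\eta-2^{n+1}\delta/\rho',\,2^n\delta)$-sloped.* Let $\theta_{c'}$ be the multilinear hat functions of this lattice. For $x\in Q(c,2\rho)$ and $t\le\rho'/2$, apply in a fixed order the at most $2^n$ maps $H_{c'}(\cdot,\theta_{c'}(x)t)$ with $\theta_{c'}(x)>0$. The point moves by at most $t$ in total, so it stays in their domains. The result is continuous in $(x,t)$, and $f$ decreases by at least $\eta t-2^n\delta$. Concatenating $\lceil2t/\rho'\rceil$ such moves proves the claim for all $t\le\rho$.

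*(c) If $\rho\le\varepsilon\le1/4$ and $Q(c,\rho)$ is not $(2\varepsilon,0)$-sloped, then $\|\nabla f(\operatorname{pr}c)\|\le(2n+2)\varepsilon$.* Otherwise, some $\partial_if$ has constant sign and modulus above $2\varepsilon$ on $\operatorname{pr}Q(c,2\rho)$. In direction $i$, the extended function has this slope where $|x_i|<1$, and slope $\sigma_i\operatorname{sign}x_i$ where $|x_i|>1$. If both regions meet $Q(c,2\rho)$, the two signs agree by (1). A translation in direction $i$ then shows that the cube is sloped.

Now put $A=2^{n+2}$ and

$$\rho_l=3A^{-l},\quad\delta_l=c_0\varepsilon A^{-3l/2},\quad\eta_0=\varepsilon,\quad\eta_{l+1}=\eta_l+10\cdot2^n\delta_{l+1}/\rho_{l+1}.$$

For a small constant $c_0<1$ we have $\eta_l\le2\varepsilon$ for all $l$. We maintain a cube $Q(c_l,\rho_l)$ that is not $(\eta_l,\delta_l)$-sloped, starting with $Q(0,3)$.

By (b), one of the lattice cubes of radius $\rho_{l+1}$ is not $(\eta_{l+1},5\delta_{l+1})$-sloped. From Taylor polynomials on a grid, form a function $\tilde f$ within $\delta_{l+1}$ of $f$ on $Q(c_l,5\rho_l)$. Some lattice cube is then not $(\eta_{l+1},3\delta_{l+1})$-sloped for $\tilde f$. Any such cube is not $(\eta_{l+1},\delta_{l+1})$-sloped for $f$, so we take it as the next cube.

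This step uses $O(1+\rho_l^n\delta_l^{-n/s})=O(1+\varepsilon^{-n/s}A^{-ln/4})$ queries. After $O(\log(1/\varepsilon))$ steps, (c) applies. It remains to rescale $\varepsilon$. ∎

## 4 A saddle problem with seven variables

### 4.1 The function

Let $r$ be a large integer and $R=\lfloor2^r/r\rfloor$. Take a Brouwer labeling with $d=2$ and its interpolation (3). Define $e\colon\mathbb R^2\to[-1,1]^2$ by

$$e_i(z)=2\beta\big(\tfrac12+\bar g_i(z)+2\operatorname{sign}(z_i)\,\beta(4|z_i|-1)\big)-1.$$

Its derivatives of order $j$ are $O(R^j)$, and $e_i(z)=\operatorname{sign}z_i$ for $|z_i|\ge1/2$. We call $z$ a *solution* if $\|e(z)\|<1$. In that case $\|\bar g(z)\|<1/2$, so one of the at most four labels used at $z$ is zero.

The seven variables are $u,y,z\in\mathbb R^2$ and $\lambda\in\mathbb R$. Write $v=u-y$ and $\tau(\lambda)=\beta(10\lambda-2)$, and let

$$\psi=a+\mathrm ib=\prod_{i=1}^2\big(\cos2^rz_i+\mathrm i\,e_i(z)\sin2^rz_i\big),$$

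$$\Pi=|u|^2-|y|^2+4\tau(\lambda)\,v\cdot e(u)+K_0(\lambda-b/2)^2-K_1a|v|^2+U(\psi),$$

$$F=\Pi+K_2\sum_{i=1}^2\big(1-e_i(z)^2\big)\cos2^rz_i. \tag{4}$$

Here $K_0,K_1,K_2$ are large absolute constants, chosen in this order. Note that $|\psi|\le1$.

To define $U$, call the angles within $1/K_1$ of $\pi/2$ the *window*. Take a smooth bump supported in the window, with values in $[0,K_1/25]$ and integral $2\pi/100$. It exists because $2\pi/100<2/25$. Let $U$ be a smooth function on $\mathbb C$ that, for $|\psi|\ge1/2$, depends only on $\arg\psi$ and has angular derivative $1/100$ minus this bump.

The term $v\cdot e(u)$, its combination with varying multiples of $|v|^2$, and the use of an inner and an outer fixed point problem come from [1, 2]. There the multiples are spread over many copies of the variables. Here the rotation of $\psi$ runs through them with a single copy.

### 4.2 Equilibria

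Define the *slopes* of the variables $u_i,y_i,z_i,\lambda$ to be, respectively,

$$\partial_{u_i}F,\qquad-\partial_{y_i}F,\qquad2^{-r}\partial_{z_i}F,\qquad\partial_\lambda F.$$

**Definition 2.** A point of $[-1-\kappa,1+\kappa]^7$ is a *$\kappa$-equilibrium* if every variable with value at least $-1$ has slope at most $\kappa$, and every variable with value at most $1$ has slope at least $-\kappa$. For $u_1,u_2$ this is required only when $\lambda\le1/10$.

The exemption of $u$ will be important. It lets us stretch these variables wherever $F$ depends on the fine detail of $e(u)$.

**Lemma 1.** *There are constants $K_0,K_1,K_2$ and $\kappa>0$ such that, for all large $r$, in every $\kappa$-equilibrium $u$ or $z$ is a solution.*

*Proof.* Suppose $\|e(u)\|=\|e(z)\|=1$. We have

$$\partial_\lambda F=4\tau'(\lambda)\,v\cdot e(u)+2K_0(\lambda-b/2),$$

and the first term is bounded. For large $K_0$, the equilibrium conditions force $|\lambda-b/2|\le1/20$. Then $|\lambda|<1$, and hence $|\partial_\lambda F|\le\kappa$.

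If $|e_i(z)|<1$, then $|z_i|<1/2$ and the slope of $z_i$ is at most $\kappa$ in modulus. This slope equals

$$2^{-r}\partial_{z_i}\Pi-K_2\big(1-e_i(z)^2\big)\sin2^rz_i+O(K_2/r),$$

where the first term is bounded independently of $K_2$. For large $K_2$ and $r$, we get $(1-e_i(z)^2)\sin^22^rz_i\le1/10$. This holds trivially if $|e_i(z)|=1$. Therefore $|\psi|\ge0.9$.

Regard $\psi$ as a free argument of $\Pi$, and let a dot denote the angular derivative $a\partial_b-b\partial_a$. Using $|\partial_\lambda F|\le\kappa$, we obtain

$$\dot\Pi=W+\dot U+O(\kappa),\qquad W=K_1b|v|^2+2a\tau'(\lambda)\,v\cdot e(u).$$

We bound $W$ in three situations.

1. Let $b\le0$. Then $\lambda\le1/20$, so $\tau=\tau'=0$ and $\partial_{u_i}F+\partial_{y_i}F=2v_i$. If $v_i>\kappa$, then $u_i>-1$ and $y_i<1$. Both derivatives are then at most $\kappa$, a contradiction. The case $v_i<-\kappa$ is symmetric. Hence $W\ge-2K_1\kappa^2$.

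2. Let $b>0$. If $\tau'(\lambda)=0$, then $W\ge0$. Otherwise $\lambda\ge0.2$ and $b\ge0.3$. Then $W\ge0.3K_1|v|^2-C|v|\ge-C'/K_1$ with absolute constants $C,C'$.

3. Let $\arg\psi$ lie in the window. Then $|a|\le1/K_1$ and $b\ge0.7$, so $\tau=1$ and $\tau'=0$. Choose $i$ with $|e_i(u)|=1$, and assume by symmetry that $e_i(u)=1$. Then $u_i>-1/2$. If $|v_i|<1/4$, then $y_i>-3/4$ and the slope of $y_i$ is $2y_i-2K_1av_i+4\ge2$, which is forbidden. Hence $W\ge0.7K_1/16\ge K_1/25$.

In the window, $W$ compensates for the bump in $\dot U$. Choosing $K_1$ large and then $\kappa$ small gives $\dot\Pi\ge1/200$ in all situations.

Finally choose $i$ with $|e_i(z)|=1$. The $i$-th factor of $\psi$ equals $\exp(\mathrm i\,e_i(z)2^rz_i)$, so the slope of $z_i$ is $e_i(z)\dot\Pi+O(1/r)$. If $e_i(z)=1$, this exceeds $\kappa$ although $z_i>-1/2$. If $e_i(z)=-1$, it is below $-\kappa$ although $z_i<1/2$. Both contradict Definition 2. ∎

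## 5 Online placement of cells

Consider a countable set of *sites* and a family of subsets called *cells*. Every cell has at most 64 sites, and every site lies in at most $D$ cells. The number $D$ and a dimension $m\ge256$ are fixed, and constants in this section may depend on them.

To *place* a site $\alpha$ means to give it a permanent position $X_\alpha$ in the Euclidean unit ball of $\mathbb R^m$. Initially one site, the *root*, is placed at the origin. For a cell $\Sigma$, let $[\Sigma]$ be the convex hull of the positions of its placed sites. A cell is *started* if some of its sites are placed, and *complete* if all are. The distance to an empty hull is infinite.

Points $q_1,\dots,q_T\in\mathbb R^m$ arrive one at a time and may depend on the earlier placements. In step $j$ we see $q_j$ and may place finitely many sites.

**Lemma 2.** *For all sufficiently small $w>0$ and $T\le w^{-(m-255)}$, there is a deterministic placement rule with the following properties.*

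*(i) At all times, the hulls of disjoint cells are at distance greater than $w$.*

*(ii) If a cell is incomplete at the end of step $j$, its hull is at distance greater than $w$ from $q_j$, then and at all later times.*

Random positions are the usual tool for thick embeddings of a complex known in advance [9]. Here the points $q_j$ could surround an unfinished cell. We prevent this by always serving the most threatened site, as in the game of Dietz and Sleator [8].

*Proof.* Let $L=\log(1/w)$ and $\Gamma(\rho)=\min\{1,(w/\rho)^{m-127}\}$, with $\Gamma(0)=1$. Thus $\Gamma(\rho)<1$ exactly when $\rho>w$.

*An averaging estimate.* Let $A$ be the hull of at most 63 points of the unit ball, and let $B\ne\emptyset$ be the hull of at most 64 points. Let $X$ be uniform in the ball and $A'=\operatorname{conv}(A\cup\{X\})$. We claim that

$$\mathbb E\,\Gamma(\operatorname{dist}(A',B))\le\begin{cases}C\,\Gamma(\operatorname{dist}(A,B))&\text{if }A\ne\emptyset,\\ C\,w^{m-127}&\text{if }A=\emptyset.\end{cases} \tag{5}$$

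The affine hull of $A\cup B$ has dimension at most 126. So $X$ is within $\theta$ of it with probability at most $C\theta^{m-126}$. Integrating this tail gives the second case.

For the first case, let $\rho=\operatorname{dist}(A,B)$ and $\rho'=\operatorname{dist}(A',B)$. We may assume $\rho>0$. If $\rho'\le\theta\rho$ with $\theta\le1/2$, there are $a\in A$, $b\in B$ and $\mu\in[0,1]$ with

$$|(1-\mu)a+\mu X-b|\le\theta\rho.$$

Then $2\mu\ge\mu|X-a|\ge\rho/2$. Dividing the displayed inequality by $\mu$ shows that $X$ is within $4\theta$ of the affine hull. Hence $\mathbb E(\rho/\rho')^{m-127}\le C$. Since $\Gamma(\rho')\le(\rho/\rho')^{m-127}\Gamma(\rho)$, this proves (5).

*A packing estimate.* Whenever (i) holds, every $q\in\mathbb R^m$ satisfies

$$\sum_{\Sigma\text{ started}}\Gamma(\operatorname{dist}(q,[\Sigma]))\le Cw^{-127}. \tag{6}$$

Indeed, each cell meets boundedly many others, so the cells split into boundedly many families of disjoint cells. By (i) and a volume comparison, at most $C(\rho/w)^m$ hulls come within $\rho\ge w$ of $q$. For the same reason, there are at most $Cw^{-m}$ started cells in total. Summing over dyadic distances between $w$ and 1, and using the total count beyond distance 1, gives (6).

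*The rule.* Let $c(\Sigma)$ be the number of unplaced sites of $\Sigma$. To each unordered pair of disjoint started cells, and to each pair of an arrived point and a started cell, assign the respective *term*

$$L^{3c(\Sigma)+3c(\Sigma')}\,\Gamma(\operatorname{dist}([\Sigma],[\Sigma'])),\qquad\theta_j\,L^{3c(\Sigma)}\,\Gamma(\operatorname{dist}(q_j,[\Sigma])).$$

The weight $\theta_j$ is zero when $q_j$ arrives. The *load* $\Lambda_\alpha$ of an unplaced site $\alpha$ is the sum of the terms in which some cell contains $\alpha$. A term contributes to at most 128 loads.

Step $j$ consists of $N=\lceil w^{-127.5}\rceil$ rounds, each with two moves.

1. If some load is positive, place a site of maximum load. Choose its position so that the sum of the terms involving it, after the placement, is at most the mean of this sum over a uniform position.
2. Increase $\theta_j$ by $1/N$.

*Analysis.* We show by induction that (i) holds and that all loads are below 1 between rounds. Initially there are no terms.

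Consider move 1. Each term involving the chosen site has exactly one cell containing it, and the value $c$ of that cell drops by one. By (5), the terms that existed before have mean sum at most $CL^{-3}$ afterwards. Newly started cells create at most $CTN$ terms. Their mean sum is at most

$$CTN\,L^{384}w^{m-127}\le CL^{384}w^{1/2}.$$

So, for small $w$,

$$\text{after a placement, the terms involving the placed site sum to at most }L^{-2}/256. \tag{7}$$

In particular each of them is below 1, which preserves (i). By (6), move 2 increases the sum of all terms by at most $CL^{192}w^{-127}/N\le L^{-2}/256$.

It follows that, in one round, the loads of the remaining sites increase by at most amounts $d_\alpha\ge0$ with $\sum_\alpha d_\alpha\le L^{-2}$. Consider

$$\Psi=\sum_{\alpha\text{ unplaced}}\big(\exp(L^2\Lambda_\alpha/2)-1\big).$$

Let $E=\exp(L^2\Lambda/2)$, where $\Lambda$ is the maximum load at the start of the round, or zero if no load is positive. Move 1 removes $E-1$ from this sum. Since $\exp(t/2)-1\le t$ on $[0,1]$, the increases add at most $E\sum_\alpha L^2d_\alpha\le E$. So $\Psi$ grows by at most 1 per round, and every load is at most

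$$2L^{-2}\log(1+TN)=O(1/L)<1.$$

This completes the induction.

At the end of step $j$ we have $\theta_j=1$. The term of $q_j$ and an incomplete started cell is part of a load, so it is below 1. Later, a term of $q_j$ is created or changed only by a placement, and then (7) applies. This proves (ii). ∎

## 6 Lower bound for saddles

Let $n>268$ and $m=n-12$. Let $w$ be small, and put

$$r=\lceil n\log_2(1/w)\rceil,\qquad\delta=r^{-2s-1}.$$

We build a function on a cube $[-B,B]^n$, for a constant $B$, and rescale at the end. Its variables are

$$(t,\lambda,y,\zeta,x)\in\mathbb R\times\mathbb R\times\mathbb R^2\times(\mathbb R^2)^4\times\mathbb R^m.$$

The signs of $y$ are negative, those of $t,\lambda,\zeta$ are positive, and those of $x$ are arbitrary.

### 6.1 Stretching and folding

**Curves.** Let $\gamma_0$ be a smooth 1-periodic immersed plane curve of rotation number zero, such as a figure eight, with $\gamma_0(p)=(p,0)$ near $p=0$. The curve $\gamma_0(2p)$ also has rotation number zero. By the Whitney–Graustein theorem [16], closed immersed plane curves with equal rotation numbers are joined by a homotopy through immersions. Taking it smooth and stationary near its ends, we obtain a smooth family of immersions $\gamma_h$, $h\ge0$, with

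$$\gamma_{h+1}(p)=\gamma_h(2p). \tag{8}$$

Let $\gamma_h^\perp$ be the left unit normal. Replace $\gamma_h(p)$ by $A\gamma_h(p/A)$ for a large constant $A$, so that $\gamma_0(p)=(p,0)$ for $|p|\le5$. By the inverse function theorem, compactness and (8), we may also assume that the map

$$(p,\nu)\mapsto\gamma_h(p)+\nu\gamma_h^\perp(p) \tag{9}$$

is a diffeomorphism onto its image on every rectangle $|p-p_0|\le60\cdot2^{-h}$, $|\nu|\le5$.

**The unfolded domain.** Its coordinates are $(t,\lambda,y,p,\nu,\bar x)$, with $p=(u_1,u_2,z_1,z_2)$, $\nu\in\mathbb R^4$ and $\bar x\in\mathbb R^m$. The variable $p_i$ will be stretched by about $2^{h_i}$, where

$$h_1=h_2=r\,\beta(t-1)\,\beta(10\lambda-1),\qquad h_3=h_4=r\,\beta(t-1).$$

We measure the excess of $|p_i|$ over 1 in stretched units. Thus, let $\bar p_i=p_i$ if $|p_i|\le1$, and otherwise

$$\bar p_i=\operatorname{sign}(p_i)\big(1+2^{h_i}(|p_i|-1)\big).$$

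Put $\xi=(\lambda,y,\bar p,\nu,\bar x)$ and $\mathcal V=\{\|\xi\|<5\}$. The coordinates $\bar p,\nu$ have positive signs, and $\bar x$ has the signs of $x$.

**Sites and cells.** A site is an integer vector $\alpha=(l,i_1,i_2,l',i_3,i_4)$ with $l,l'\ge0$. The root is the zero vector. At a point of $\mathcal V$, the six *offsets* of $\alpha$ are

$$h_1-l,\quad\frac{2^lp_1}{20}-i_1,\quad\frac{2^lp_2}{20}-i_2,\quad h_3-l',\quad\frac{2^{l'}p_3}{20}-i_3,\quad\frac{2^{l'}p_4}{20}-i_4.$$

The *cell* of the point consists of the sites whose offsets all lie in $(-3/4,3/4)$. It has at most 64 sites. A site shares a cell with boundedly many other sites, so it lies in boundedly many cells, independently of $r$. For $t\le1$, the cell consists of the root alone.

Let $\varphi_\alpha$ be the product of $\varphi$ over the six offsets, so that $\sum_\alpha\varphi_\alpha=1$. Define $\hat\varphi_\alpha$ in the same way from a smooth $[0,1]$-valued function that equals 1 on $[-2/3,2/3]$ and has compact support in $(-3/4,3/4)$.

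**The folding map.** Take any placement satisfying Lemma 2(i). Let $\varrho(t)=(w/(10\sqrt m))^{\beta(t)}$. The map $J\colon\mathcal V\to\mathbb R^n$ keeps $t,\lambda,y$ and sets

$$\zeta_i=\gamma_{h_i}(p_i)+\nu_i\gamma_{h_i}^\perp(p_i),\qquad x=\sum_{\alpha\text{ placed}}\varphi_\alpha X_\alpha+\varrho(t)\,\bar x. \tag{10}$$

It is a local diffeomorphism. For $t\le0$ it is the identity, if we identify $\zeta_i$ with $(p_i,\nu_i)$. Choose a constant $B\ge6$ such that all coordinates of $J$ except $t$ are below $B-1$ in modulus.

Let $\mathcal U\subseteq\mathcal V$ be the interior of the set where $\varphi_\alpha=0$ for all unplaced $\alpha$. The cutoff

$$\omega=\prod_{\alpha\text{ unplaced}}(1-\hat\varphi_\alpha)$$

is supported in $\mathcal U$. It equals 1 near every point whose cell is complete.

**Lemma 3.** *The map $J$ is injective on $\mathcal U$.*

*Proof.* Two points with the same image have the same $t,\lambda,y$, and hence the same $h_i$. If their cells share a site, then $|p_i-p_i'|\le60\cdot2^{-h_i}$ for all $i$. By the property of (9), they have the same $p$ and $\nu$, and then also the same $\bar x$.

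If their cells are disjoint, then $t>1$. The two sums in (10) lie in the hulls of the two cells, so they are more than $w$ apart. But $|\varrho(t)\bar x|<w/2$ at both points, so the images differ. ∎

### 6.2 The function

Let $S=\sum_i\sigma_i(|\xi_i|-1)_+^{s+1}$, and let $M$ be its maximum over $\|\xi\|\le B$. For $j=2,3$ put $\chi_j=\prod_i(1-\beta(|\xi_i|-j))$. This equals 1 for $\|\xi\|\le j$ and 0 for $\|\xi\|\ge j+1$. With $F$ from (4), let

$$\Phi=S+\beta(t+2)(1-\chi_3)(M-S)+\delta\Big[(1-\chi_2)(t+3)^2+\chi_2\big(K_3(t-4)^2+\beta(t-2)F\big)\Big]. \tag{11}$$

The constant $K_3$ satisfies $2K_3\ge1+\sup|\beta'|\cdot\sup_{\mathcal V}|F|$. It can be chosen independently of $r$.

For $t\ge-1$ and $\|\xi\|\ge4$, the function $\Phi$ equals the background $f_0=M+\delta(t+3)^2$. We define $f$ on $[-B,B]^n$ as follows.

- For $t\le0$, use formula (11), with $\xi$ the vector of all coordinates other than $t$.
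- For $t\ge-1$, let $f=f_0+[\omega(\Phi-f_0)]\circ J^{-1}$ on $J(\mathcal U)$, and $f=f_0$ elsewhere.

The two definitions agree for $-1\le t\le0$.

The purpose of (11) is the following. Outside the folded domain, the function slopes towards small $t$, where $S$ leaves zero gradients possible only inside the domain. Inside, it slopes towards large $t$, where $F$ is switched on.

**Lemma 4.** *The function $f$ is $C^s$, its derivatives of order at most $s$ are $O(r^Cw^{-s})$, and its gradient satisfies the sign conditions of (1) on the faces of $[-B,B]^n$.*

*Proof.* Smoothness and the bounds are verified in Appendix A. On the faces $t=\pm B$, the derivative $\partial_tf/\delta$ is a convex combination of $2(t+3)$ and $2K_3(t-4)$, so it has the sign of $t$. The other faces do not meet $J(\mathcal V)$. There the relevant derivative is zero for $t\ge-1$, and equals $(1-\beta(t+2))\partial_iS$ for $t\le0$. ∎

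### 6.3 Points of small gradient

Call a point of the cube *settled* if it lies outside $J(\mathcal U)$, or if it equals $J(P)$ for a point $P\in\mathcal U$ whose cell is complete.

**Lemma 5.** *For small $w$, every settled point with $\|\nabla f\|\le\delta^2$ has the form $J(P)$ with $P\in\mathcal U$, and the $u$ or $z$ of $P$ is a solution.*

*Proof.* Outside $J(\mathcal U)$ and for $t\ge0$, we have $\partial_tf\ge6\delta$. At every other settled point, $f$ is locally given by $\Phi$, either directly or through $J$.

We differentiate $\Phi$ in the following directions. For $t$ and $\lambda$, we keep all other coordinates of $(t,\xi)$ fixed. For $p_i$, we use $2^{-h_i}\partial_{p_i}$, which is the derivative in $\bar p_i$ when $|p_i|>1$. For $y,\nu,\bar x$, we use ordinary partial derivatives. In the first two directions, the velocity $p_i'$ of $p_i$ satisfies

$$2^{h_i}|p_i'|=O\big(r(|\bar p_i|-1)_+\big). \tag{12}$$

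By (8), (10) and (12), the map $J$ sends each of these directions to a vector of length $O(r)$. So all these derivatives of $\Phi$ are $O(r\delta^2)=o(\delta)$.

Suppose $\|\xi\|\ge3$. If $t\le-2$, some derivative of $\Phi$ equals that of $S$ and is at least 1 in modulus. If $t\ge-2$, the derivative in $t$ is

$$\beta'(t+2)(1-\chi_3)(M-S)+2\delta(t+3)\ge2\delta.$$

Both are impossible. So $\|\xi\|<3$, and $\chi_3=1$ near the point.

For $t\ge2$ we have $2^{-h_i}\partial_{p_i}F=O(1)$. This is because $h_3=h_4=r$, and $e(u)$ occurs in $F$ only where $h_1=h_2=r$. Hence the bracket in (11) has derivatives $O(r)$ in all our directions. Differentiating in any $\xi_i$ with $|\xi_i|>1$ now gives $(|\xi_i|-1)^s=O(r\delta)$. Therefore

$$\|\xi\|\le1+O(r^{-2}). \tag{13}$$

In particular, $\chi_2=1$ near the point.

For $t\le3$, the derivative in $t$ is at most $-\delta$ by the choice of $K_3$. Here we use that the $h_i$ do not depend on $t$ for $t\ge2$. Thus $t>3$, and locally

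$$\Phi=S+\delta F+\delta K_3(t-4)^2.$$

It remains to compare our derivatives of $F$ with those in §4.2. For $y$ and $z$ they coincide. For $u$ they coincide when $\lambda\le1/10$, since then $h_1=h_2=0$. For $\lambda$ they differ by $O(1/r)$, by (12) and (13). Moreover, $\sigma_i\partial S/\partial\xi_i$ is non-negative for $\xi_i\ge-1$ and non-positive for $\xi_i\le1$. Dividing the derivatives of $\Phi$ by $\delta$ therefore shows that $(u,y,z,\lambda)$ is a $\kappa$-equilibrium for large $r$. Lemma 1 finishes the proof. ∎

### 6.4 The adversary

**Theorem 3.** *Fix $s\ge2$, $n>268$ and signs with $2\le k\le n-2$. For all sufficiently small $\varepsilon$, every deterministic algorithm that finds an $\varepsilon$-zero of the gradient of every admissible function makes at least $\varepsilon^{-(n-268)/s}$ queries on some such function.*

*Proof.* The construction allows $2\le k\le n-10$. Replacing $f$ by $-f$ covers the remaining values.

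Define $w$ by $\varepsilon=w^{s+1/n}$, and let $T=\lfloor w^{-(n-267)}\rfloor$. Note that $n-267=m-255$. By Lemma 4, the function $r^{-C}w^sf(B\,\cdot)$ is admissible for a suitable constant $C$. Since $r=O(\log(1/w))$, an $\varepsilon$-zero of its gradient gives a point with $\|\nabla f\|\le\delta^2$ when $w$ is small. We suppress this rescaling below.

Suppose an algorithm always stops after at most $T-1$ queries. We use it to find a zero of an arbitrary planar Brouwer labeling of size $R=\lfloor2^r/r\rfloor$. When the algorithm asks its $j$-th query, we give the $x$-part of the query point to the rule of Lemma 2. Let $f_j$ be the function of §6.2 for the placement at the end of that step. We answer according to $f_j$. This needs at most eight labels, four for $e(u)$ and four for $e(z)$. The output of the algorithm is treated as one more query.

We claim that the $j$-th query point is settled at every stage $j'\ge j$, and that $f_{j'}=f_j$ near it. Suppose that at some such stage it equals $J(P)$ with $P\in\mathcal U$. If $t\le1$, the cell of $P$ consists of the root. If $t>1$, the hull of this cell is within $w/2$ of $q_j$, so Lemma 2(ii) applies. In both cases the cell was complete at the end of step $j$. Sites outside the cell affect neither $J$ nor $\omega$ near $P$. So at all stages from $j$ on, $J$ is the same near $P$ and $\omega=1$ there, and the claim follows from Lemma 3. If there is no such stage, the function near the query point is always $f_0$ or is always given directly by (11). This proves the claim.

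Hence at every stage all answers so far agree with one admissible function. The algorithm must therefore stop within $T-1$ queries. Its output is a settled point at which the last function has gradient at most $\delta^2$. By Lemma 5, we find a zero label after at most $8T$ label queries. But $R\ge w^{-n}/(2r)$, so $T=o(R)$, which contradicts Theorem 1.

Thus $T$ queries are necessary. Since $(n-267)/(s+1/n)>(n-268)/s$, we have $T\ge\varepsilon^{-(n-268)/s}$ for small $\varepsilon$. ∎

### 6.5 Analytic functions with only saddles

The functions above are not analytic, and we have not excluded local extrema. Both points are easily repaired.

**Theorem 4.** *Fix $s\ge2$, $n>270$ and signs with $3\le k\le n-3$. Finding an $\varepsilon$-zero of $\nabla f$ deterministically requires $\Omega(\varepsilon^{-(n-270)/s})$ queries, even if $f$ is promised to be an admissible polynomial, of unrestricted degree, whose Hessian is indefinite on the whole cube.*

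*Proof.* Let $f$ be any admissible function of $n-2$ variables with $k-1$ negative signs. Put

$$f^+(x,a,b)=\tfrac12f(x)+\tfrac\varepsilon2\sum_i\sigma_ix_i^2+\tfrac14(a^2-b^2).$$

For small $\varepsilon$, this function satisfies all inequalities of Definition 1 strictly, and $\partial_a^2f^+>0>\partial_b^2f^+$. These properties persist under small $C^s$ perturbations.

Given finitely many points, there are polynomials arbitrarily $C^s$-close to $f^+$ that have the same derivatives of orders $0,\dots,s$ at those points. To obtain one, approximate $f^+$ by a polynomial and correct the finitely many small errors with fixed Hermite interpolation polynomials.

So any finite run on $f^+$ of an algorithm for the promised class is also its run on a promised polynomial. We may include the output among the interpolation points. The algorithm therefore stops within its query bound and returns an $\varepsilon$-zero of $\nabla f^+$. This gives a $4\varepsilon$-zero of $\nabla f$, and Theorem 3 applies. ∎

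## 7 Discussion

In the query model, Werner's case 2a is easier than case 1 whenever $n>s$, because then $n/s<(n-1)/(s-1)$. For deterministic algorithms, Theorems 3 and 4 show where this advantage ends. As the dimension grows, the exponent per variable tends to $1/(s-1)$ for unrelated functions, to $1/s$ for saddles, and to zero for minimization.

This limits what can be drawn from the gradient description of BP alone. It is not a lower bound for the particular function in [14]. That function has an explicit formula and is tied to the Bethe variational problem, and an algorithm may exploit either.

Several restrictions remain. The constant 268 comes mostly from our crude cells of 64 sites and makes the bound empty in small dimensions. The cases $k=1$ and $k=n-1$ are not covered. Most importantly, the hard function is built in response to the queries, so the proof does not apply to randomized algorithms. Whether randomization can lower the exponent per variable below $1/s$ is left open.

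## A Derivatives of the folded function

We verify the smoothness and the bounds in Lemma 4. For $t\le0$ they are immediate from (11).

Fix a point of $\mathcal U$, and let $l_i=\lfloor h_i\rfloor$ at this point. Near it, replace $p_i$ by the coordinate $\tilde p_i=2^{l_i}p_i$. Call a function *moderate* if its derivatives of orders $0,\dots,s$ at the point are $O(r^C)$ in these coordinates, uniformly over points, labelings and placements. Sums and products of boundedly many moderate functions are moderate.

The following functions are moderate.

- The functions $h_i$ have values and derivatives $O(r)$.
- The cutoff $\omega$ and the sum $X=\sum_{\alpha\text{ placed}}\varphi_\alpha X_\alpha$ involve at most 64 sites near the point. The levels of these sites differ from the corresponding $l_i$ by at most one, and $|X_\alpha|\le1$.
- The functions $S,\chi_2,\chi_3$ do not depend on $\bar p_i$ where $|p_i|\le1$, and they are $C^s$ across $|p_i|=1$. Where $|p_i|\ge1$, we have $|\bar p_i|-1=2^{h_i-l_i}(|\tilde p_i|-2^{l_i})$, and the last factor lies in $[0,4]$.
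- The function $\beta(t-2)F$ depends on $z$ only where $h_3=h_4=r$, and on $e(u)$ only where $h_1=h_2=r$. There the functions $e$, $\cos2^rz_i$ and $\sin2^rz_i$ have bounded derivatives in $\tilde p$. Its remaining dependence on $u$ is polynomial, with $u_i=2^{-l_i}\tilde p_i$ bounded.

Hence $\omega(\Phi-f_0)$ is moderate.

Now consider $J^{-1}$. By (8), the pair $(\tilde p_i,\nu_i)$ is obtained from $\zeta_i$ by a local inverse of (9) with parameter $h_i-l_i\in[0,1]$. By periodicity and compactness, this inverse has bounded derivatives of positive order in $\zeta_i$ and in the parameter. The remaining coordinate is $\bar x=(x-X)/\varrho(t)$. Its derivatives are $O(r^Cw^{-1})$, because $\varrho\ge w/(10\sqrt m)$ and the derivatives of $\log\varrho$ are $O(r)$.

By the chain rule, a derivative of order $j\le s$ of $[\omega(\Phi-f_0)]\circ J^{-1}$ is $O(r^Cw^{-j})$. Finally, for $-1\le t\le B$ the support of $\omega(\Phi-f_0)$ is a compact subset of $\mathcal U$, and $J(\mathcal U)$ is open. Extending by $f_0$ therefore gives a $C^s$ function with the same bounds.
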